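# Local Optimization without Stability: Sharp Bounds for Federated Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Dual Averaging (FedDualAvg) extends Federated Averaging (FedAvg) to problems with constraints or non-smooth regularizers. Under bounded heterogeneity, it is known to match the rate of FedAvg only for quadratic losses, because the analysis requires stable local dynamics. The same requirement limits the momentum of accelerated local methods. We determine what happens when stability fails.

First, we prove that FedDualAvg attains the FedAvg rate for all smooth convex losses, convex regularizers and norms, provided that, for large step sizes, the output is read from a client. The proof charges the disagreement among clients to the potential that the averaging step releases.

Second, we show that this proviso is necessary. With $R$ rounds, $K$ exact local steps and small heterogeneity $\zeta$, the tuned worst-case error on normalized problems is $\Theta(\frac1{KR}+\frac{\zeta}{\sqrt R})$ for the client models, but $\Theta(\frac1{KR}+\frac1{R\log(1/\zeta)})$ for the server model. We also prove that the primal alternative, Federated Mirror Descent, has no linear speedup for any learning rates.

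Third, we give a fully accelerated local method with stateless clients and rate $O(\frac1{K^2R^2}+\frac{\sigma}{\sqrt{KR}}+\frac{\zeta}{\sqrt R})$. This is min-max optimal when a bounded number of clients is sampled in each round.

## 1 Introduction

In a local optimization method, each of $M$ clients takes $K$ steps on its own data, the server averages their states, and this is repeated for $R$ rounds. The usual analysis bounds how far the clients drift apart within a round. It works for FedAvg [5] because a gradient step on a smooth convex function is non-expansive.

Yuan's dissertation [1] meets the limits of this approach twice.

- Dual averaging is shown to be stable only for a quadratic loss, in the norm defined by its Hessian. The FedAvg rate is therefore obtained for FedDualAvg only in that case [2].
- Nesterov's method is shown to be unstable. The algorithm FedAc therefore weakens its momentum, and loses a factor $K$ in the deterministic term [3].

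Both restrictions raise the same question:

*Is stability needed for local steps to be useful, or is it needed only by the proofs?*

The answer depends on where the model is read. In FedDualAvg each client holds a dual state, whose primal image is the *client model*. The primal image of the averaged dual state is the *server model*. Neither involves primal averaging, which would destroy sparsity or low rank. Our contributions are as follows.

1. **Client models do not need stability.** We bound their error for all smooth convex losses (Theorem 2). Together with a small-step bound, this gives the FedAvg rate for general composite problems (Corollary 4).
2. **The server model does.** It benefits from only logarithmically many local steps, and we prove matching bounds for both models (Theorem 5). Thus the quadratic theorem of [1, 2], which concerns the server model, does not extend to general losses.
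3. **Primal averaging is not a remedy.** We turn the "curse of primal averaging" of [1, 2] into a lower bound (Theorem 6).
4. **Acceleration need not be traded for stability.** Our argument also applies with full momentum (Theorem 7).

**Table 1: Convergence rates.** Here $\nu^2=\sigma^2/K+\zeta^2$, where $\sigma$ is the noise and $\zeta$ the heterogeneity. The smoothness is $L$, and $B^2$ bounds the initial Bregman divergence.

| Algorithm | Setting | Rate | Reference |
|---|---|---|---|
| FedAvg | Euclidean, no regularizer | $\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\frac{(L\nu^2B^4)^{1/3}}{R^{2/3}}$ | [6] |
| FedDualAvg | quadratic loss, Hessian norm | as above | [1, 2] |
| FedDualAvg | general | $\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\min\{\frac{\nu B}{\sqrt R},\frac{(L\nu^2B^4)^{1/3}}{R^{2/3}}\}$ | **Corollary 4** |
| client models | $\sigma=0$, $\zeta\le\frac{LB}R$ | $\Theta(\frac{LB^2}{KR}+\frac{\zeta B}{\sqrt R})$ | **Theorem 5** |
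| server model | $\sigma=0$, $\zeta\le\frac{LB}R$ | $\Theta(\frac{LB^2}{KR}+\frac{LB^2}{R\log(eLB/\zeta)})$ | **Theorem 5** |
| FedMiD | linear losses, large $M$ | $\Omega(\frac{\nu B}{\sqrt R})$ | **Theorem 6** |
| FedAc-I | Euclidean, no regularizer, $\zeta=0$ | $\tilde O(\frac{LB^2}{KR^2}+\frac{\sigma B}{\sqrt{MKR}}+\frac{(L\nu^2B^4)^{1/3}}{R})$ | [1, 3] |
| FedAcDualAvg | general | $\frac{LB^2}{K^2R^2}+\frac{\nu B}{\sqrt R}$ | **Theorem 7** |

### 1.1 Additional Related Work

Upper and lower bounds for FedAvg appear in [4, 6, 7, 8]. The homogeneous min-max rate is determined up to logarithms in [9]. For composite problems, Bao et al. [10] analyze a variant of FedDualAvg under strong convexity. Other works change the algorithm, using drift corrections, normal maps or inexact proximal solves [11, 12, 13]. We know of no earlier proof of the FedAvg rate for FedDualAvg on general smooth convex losses. Without a regularizer and in Euclidean geometry the dynamics are stable, and we claim no novelty for Corollary 4 in that case.

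Exponential sensitivity to initialization is known for Nesterov's method [3, 14] and for mirror descent with non-quadratic mirror maps [15]. Our construction uses the Euclidean mirror map, and converts sensitivity into a sharp bound on optimization error.

Several ingredients are borrowed. Lemma 1(b) is a form of the Bregman bias–variance identity [16]. The use of an earlier iterate as comparator comes from last-iterate analyses [17]. The progress made by projecting onto consensus is also exploited by ProxSkip [18], which uses control variates. The local steps of our accelerated method are those of accelerated dual averaging [20, 21].

### 1.2 Notations

We use $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$ and $\|\cdot\|_*$ for its dual. The superscript $(r,k)$ denotes local step $k$ of round $r$, and the subscript $m$ denotes a client. An overline or $\operatorname{avg}_m$ denotes the average over clients. We write $a_+=\max\{a,0\}$, and $\chi_{\mathcal C}$ for the function that is $0$ on $\mathcal C$ and $+\infty$ elsewhere. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which we do not optimize.

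## 2 Preliminaries

### 2.1 Federated Composite Optimization

We consider
$$\min_{x\in\mathbb R^d}\ \Phi(x):=F(x)+\psi(x),\qquad F:=\operatorname{avg}_m F_m,\qquad F_m(x):=\mathbb E_{\xi\sim\mathcal D_m}f(x;\xi),$$
and write $\Phi_m=F_m+\psi$.

**Assumption 1.**

- (a) The regularizer $\psi$ is closed and convex with closed domain, and $\Phi$ attains its minimum $\Phi^\star$ at $x^\star$.
- (b) The function $h$ is Legendre and $1$-strongly convex, with $\operatorname{dom}h\supset\operatorname{dom}\psi$. The initialization $x^{(0,0)}\in\operatorname{dom}\psi\cap\operatorname{int}\operatorname{dom}h$ satisfies $D_h(x^\star,x^{(0,0)})\le B^2$, where $D_h$ is the Bregman divergence.
- (c) Each $F_m$ is convex and differentiable, with $\|\nabla F_m(x)-\nabla F_m(x')\|_*\le L\|x-x'\|$ on $\operatorname{dom}\psi$.
- (d) Stochastic gradients use independent samples, are unbiased, and satisfy $\mathbb E\|\nabla f(x;\xi)-\nabla F_m(x)\|_*^2\le\sigma^2$ on $\operatorname{dom}\psi$.
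- (e) For every $m$, we have $\|\nabla F_m(x)-\nabla F(x)\|_*\le\zeta$ on $\operatorname{dom}\psi$.

For $A\ge0$ let $h_A=h+A\psi$, where $0\cdot\psi$ means $\chi_{\operatorname{dom}\psi}$. Define the primal map and the generalized Bregman divergence [1, 19] by
$$P_A(y):=\nabla h_A^*(y),\qquad \tilde D_A(u,y):=h_A(u)+h_A^*(y)-\langle y,u\rangle .$$
By strong convexity, $P_A$ is $1$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$, and
$$\tilde D_A(u,y)\ge\tfrac12\|u-P_A(y)\|^2,\qquad \tilde D_A(P_A(y),y)=0. \tag{1}$$

### 2.2 Federated Dual Averaging

We study FedDualAvg with client learning rate $\eta$ and unit server learning rate. It starts from $y^{(0,0)}_m=\nabla h(x^{(0,0)})$. For $0\le r<R$, it iterates
$$x_m^{(r,k)}=P_{\eta(rK+k)}\big(y_m^{(r,k)}\big),\qquad y_m^{(r,k+1)}=y_m^{(r,k)}-\eta\nabla f\big(x_m^{(r,k)};\xi_m^{(r,k)}\big),\qquad y_m^{(r+1,0)}=\overline{y^{(r,K)}} .$$
The client models are the $x_m^{(r,k)}$. The server model is $\hat x^{(r,k)}:=P_{\eta(rK+k)}(\overline{y^{(r,k)}})$, which is the shadow sequence of [1]. We measure
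$$E_{\rm cl}:=\operatorname{avg}_{m,r,k}\mathbb E\,\Phi\big(x_m^{(r,k)}\big)-\Phi^\star,\qquad E_{\rm sv}:=\operatorname{avg}_{r,k}\mathbb E\,\Phi\big(\hat x^{(r,k)}\big)-\Phi^\star,$$
where $k$ ranges over $1,\dots,K$. Each is the expected error of a single model whose index is drawn in advance. By convexity, each also bounds the error of the corresponding average. Throughout,
$$\tau:=\eta K,\qquad \nu^2:=\sigma^2/K+\zeta^2 .$$

### 2.3 Properties of the Generalized Bregman Divergence

**Lemma 1.** *Let $u\in\operatorname{dom}\psi$ and $A,a\ge0$.*

*(a) If $y'=y-ag$ and $z=P_{A+a}(y')$, then*
$$a\big[\langle g,z-u\rangle+\psi(z)-\psi(u)\big]=\tilde D_A(u,y)-\tilde D_{A+a}(u,y')-\tilde D_A(z,y).$$

*(b) If finitely many pairs $(A_i,y_i)$ have mean $(\bar A,\bar y)$, and $\hat z=P_{\bar A}(\bar y)$, then*
$$\tilde D_{\bar A}(u,\bar y)\le\operatorname{avg}_i\tilde D_{A_i}(u,y_i)-\tfrac12\operatorname{avg}_i\|P_{A_i}(y_i)-\hat z\|^2 .$$

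*(c) Let $y$ be fixed, let $N=\sum_i\varepsilon_i$ be a finite sum of martingale differences, and let $V=\sum_i\mathbb E\|\varepsilon_i\|_*^2<\infty$. Then $\mathbb E\|P_A(y+N)-P_A(y)\|^2\le V$. If the $\varepsilon_i$ are independent, then also $\mathbb E\langle N,P_A(y+N)\rangle\le V$.*

*Proof.* (a) Substitute $h_{A+a}^*(y')=\langle y',z\rangle-h_{A+a}(z)$ and expand.

(b) The difference $\operatorname{avg}_i\tilde D_{A_i}(u,y_i)-\tilde D_{\bar A}(u,\bar y)$ does not depend on $u$. Evaluate it at $u=\hat z$ and use (1).

(c) By (1),
$$\tfrac12\|P_A(y+N)-P_A(y)\|^2\le \tilde D_A(P_A(y),y+N)=h_A^*(y+N)-h_A^*(y)-\langle N,P_A(y)\rangle .$$
Since $h_A^*$ is $1$-smooth, adding the increments one at a time shows that the right side has mean at most $V/2$. For the second claim, independence gives
$$\mathbb E\langle\varepsilon_i,P_A(y+N)\rangle=\mathbb E\langle\varepsilon_i,P_A(y+N)-P_A(y+N-\varepsilon_i)\rangle\le\mathbb E\|\varepsilon_i\|_*^2 .\qquad∎$$

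Part (c) is needed because variances do not add in a general norm. All iterates below are square integrable, by induction on the step.

## 3 Theoretical Results and Discussions

### 3.1 FedDualAvg beyond Quadratic Losses

Our first result holds however large $L\tau$ is.

**Theorem 2 (Client models).** *Under Assumption 1, for every $\eta\le1/L$,*
$$E_{\rm cl}\le\frac{2B^2}{\tau R}+6\tau\nu^2 .$$

When $L\tau\lesssim1$, instability has no time to develop, and a conventional argument gives a linear speedup in $M$.

**Theorem 3 (Server model).** *Under Assumption 1, for every $\eta\le1/(2L)$,*
$$E_{\rm sv}\le\frac{B^2}{\tau R}+\frac{\eta\sigma^2}{M}+8Le^{2L\tau}\tau^2\nu^2 .$$

**Corollary 4.** *Under Assumption 1, output a random client model if $\nu\le LB/\sqrt R$, and a random server model otherwise. For a suitable $\eta$, the expected error is*
$$\lesssim\ \frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\min\left\{\frac{\nu B}{\sqrt R},\ \frac{(L\nu^2B^4)^{1/3}}{R^{2/3}}\right\}.$$

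*Proof.* In the first case, the first entry attains the minimum. Apply Theorem 2 with $\tau=\min\{K/L,\ B/(\nu\sqrt R)\}$. In the second case, apply Theorem 3 with
$$\tau=\min\Big\{\tfrac12\big(B^2/(L\nu^2R)\big)^{1/3},\ B\sqrt{MK}/(\sigma\sqrt R)\Big\},$$
which satisfies $L\tau\le\frac12$. ∎

### 3.2 Sharp Bounds for Client and Server Models

The exponential in Theorem 3 reflects a real obstacle. In the next theorem, suprema range over all instances of Assumption 1 with the given parameters.

**Theorem 5.** *Let $M$ be even, $\sigma=0$ and $0<\zeta\le LB/R$. Then*
$$\inf_{\eta>0}\sup E_{\rm cl}\asymp\frac{LB^2}{KR}+\frac{\zeta B}{\sqrt R},\qquad \inf_{\eta>0}\sup E_{\rm sv}\asymp\frac{LB^2}{KR}+\frac{LB^2}{R\log(eLB/\zeta)} .$$
*The second lower bound also holds for the final server model $\hat x^{(R-1,K)}$. All lower bounds use $h=\frac12\|\cdot\|_2^2$, polyhedral constraints, and client losses that differ by linear functions.*

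For example, let $K\ge R$ and $\zeta=LB/K^2$. The client models then improve on the $LB^2/R$ rate of minibatch dual averaging by a factor $K$. The server model improves on it by a factor $\log K$ only. Unlike the instance of [4], our hard instances depend on $\eta$.

**Remark.** The quadratic theorem in [1, Section 4.3.2] bounds the error of the time average of the server models. For $R=1$, $\sigma=0$, $\eta=1/(4L)$ and $\zeta=LB/K^2$, its bound is $O(LB^2/K)$. For large $K$, Proposition 9 gives a piecewise quadratic loss on which this error is $\Omega(LB^2/\log K)$.

### 3.3 The Curse of Primal Averaging

Federated Mirror Descent (FedMiD) [1, 2] averages primal states. For $h=\frac12\|\cdot\|_2^2$ and $\psi=\chi_{\mathcal C}$, each client takes $K$ projected SGD steps of size $\eta_{\rm c}$. The server then sets
$$x^{(r+1,0)}=\operatorname{Proj}_{\mathcal C}\Big(x^{(r,0)}+\eta_{\rm s}\big(\overline{x^{(r,K)}}-x^{(r,0)}\big)\Big).$$

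**Theorem 6.** *For all $K,R,B,\sigma,\zeta$, all $\eta_{\rm c},\eta_{\rm s}>0$, and all sufficiently large even $M$, there is an instance of Assumption 1 with linear losses on $\mathcal C=[0,\infty)$ on which FedMiD satisfies*
$$\mathbb E\,\Phi\Big(\frac1R\sum_{r=1}^Rx^{(r,0)}\Big)-\Phi^\star\gtrsim\frac{\sigma B}{\sqrt{KR}}+\frac{\zeta B}{\sqrt R}.$$

On linear losses, Theorem 3 shows that the tuned error of FedDualAvg tends to zero as $M\to\infty$.

**Remark.** The minibatch rate in [1, Section 4.3.1] is stated for both algorithms but proved only for FedDualAvg. Theorem 6 shows that it fails for FedMiD with the output used in that proof.

### 3.4 Full Acceleration

In Algorithm 1, each client runs accelerated dual averaging with unrestricted momentum. The server averages over the clients and also over their local trajectories. Clients keep no state between rounds.

**Algorithm 1: Federated Accelerated Dual Averaging (FedAcDualAvg).**

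1. Initialize $(A,x,y)\gets(0,\ x^{(0,0)},\ \nabla h(x^{(0,0)}))$.
2. For $r=0,\dots,R-1$:
   - Each client $m$ in the cohort starts from $(A_0,x_m^0,y_m^0)=(A,x,y)$ and $z_m^0=P_A(y)$.
   - For $k=1,\dots,K$, it sets $a_k=\eta(rK+k)$ and $A_k=A_{k-1}+a_k$, and computes
$$y_m^k=y_m^{k-1}-a_k\nabla f\Big(\frac{A_{k-1}x_m^{k-1}+a_kz_m^{k-1}}{A_k};\xi_m^k\Big),\qquad z_m^k=P_{A_k}(y_m^k),\qquad x_m^k=\frac{A_{k-1}x_m^{k-1}+a_kz_m^k}{A_k}.$$
   - The server sets $(A,\ Ax,\ y)\gets\operatorname{avg}_{m,\,1\le k\le K}\,(A_k,\ A_kx_m^k,\ y_m^k)$.
3. Return $x$.

**Theorem 7.** *Suppose Assumption 1 holds. Let the cohort in each round consist either of all clients, or of $S\ge2$ independent uniform draws. With $\eta=\min\{\frac1{6L},\frac{B}{\nu K^2R^{3/2}}\}$, Algorithm 1 satisfies*
$$\mathbb E\,\Phi(x)-\Phi^\star\le\frac{36LB^2}{K^2R^2}+\frac{18\nu B}{\sqrt R}.$$

The first term improves on FedAc by a factor $K$. The result also allows heterogeneity, regularizers and general norms, and has no logarithmic factors. It has no speedup in $M$. However, it is at least as good as the FedAc bound whenever that bound is below the $LB^2/R^2$ term of accelerated minibatch SGD.

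**Remark (Optimality).** For bounded $S$ and large $d$ and $M$, no algorithm has a better worst-case rate, even in Euclidean geometry. An algorithm sees $SKR$ stochastic gradients, so the classical lower bounds $LB^2/(SKR)^2$ and $\sigma B/\sqrt{SKR}$ apply [22, 23]. It also sees only $SR$ clients. Treating a client with loss $\pm\zeta x/2$ on $[-B,B]$ as one sample gives the statistical lower bound $\zeta B/\sqrt{SR}$. We make no such claim under full participation.

## 4 Proof of Theorems 2 and 3

### 4.1 Proof Overview

**Step 1: local progress.** Each client makes progress on its own objective $\Phi_m$. Averaging then lowers the potential further, in proportion to the squared disagreement at the end of the round.

**Step 2: local movement.** A client with small error cannot move far in the rest of the round. Hence the disagreement during a round is controlled by the disagreement at its end and by the error itself.

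**Step 3: absorption.** Passing from $\Phi_m$ to $\Phi$ costs $\zeta$ times the disagreement. The quadratic terms from Steps 1 and 2 absorb this linear cost.

Within a fixed round we drop $r$. We write $\tilde D^k$ and $P^k$ for the divergence and the primal map with index $\eta(rK+k)$.

### 4.2 Details of Step 1

**Lemma 8.** *Let $\eta\le1/L$, and let $u$ be $x^\star$ or an iterate $x_m^j$ with $j\le k$. Then*
$$\eta\,\mathbb E\big[\Phi_m(x_m^{k+1})-\Phi_m(u)\big]\le\mathbb E\big[\tilde D^k(u,y_m^k)-\tilde D^{k+1}(u,y_m^{k+1})\big]+\eta^2\sigma^2 .$$

*Proof.* Write the stochastic gradient as $g=\nabla F_m(x_m^k)+\varepsilon$. Convexity and smoothness give
$$F_m(x_m^{k+1})-F_m(u)\le\langle g-\varepsilon,x_m^{k+1}-u\rangle+\tfrac L2\|x_m^{k+1}-x_m^k\|^2 .$$
Multiply by $\eta$ and apply Lemma 1(a). By (1), the term $\tilde D^k(x_m^{k+1},y_m^k)$ absorbs the quadratic term. Conditionally on the past, Lemma 1(c) gives $\mathbb E\langle-\eta\varepsilon,x_m^{k+1}-u\rangle\le\eta^2\sigma^2$. ∎

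Define
$$e_k=\operatorname{avg}_m\mathbb E\,\Phi(x_m^k)-\Phi^\star,\qquad \tilde e_k=\operatorname{avg}_m\mathbb E\,\Phi_m(x_m^k)-\Phi^\star,\qquad J^2=\operatorname{avg}_m\mathbb E\|x_m^K-\hat x^K\|^2,$$
and let $V_r=\mathbb E\,\tilde D_{\eta rK}(x^\star,\overline{y^{(r,0)}})$. Then $e_k\ge0$, $V_r\ge0$ and $V_0\le B^2$. Sum Lemma 8 with $u=x^\star$ over the round, average over clients, and apply Lemma 1(b). This gives
$$\frac1K\sum_{k=1}^K\tilde e_k+\frac{J^2}{2\tau}\le\frac{V_r-V_{r+1}}\tau+\eta\sigma^2. \tag{2}$$

### 4.3 Details of Step 2

For $1\le k\le K$, let
$$d_k^2=\max_{k\le j\le K}\operatorname{avg}_m\mathbb E\|x_m^j-x_m^k\|^2 .$$
Apply Lemma 8 with $u=x_m^k$ to steps $k,\dots,j-1$. The initial divergence vanishes by (1), so
$$\tfrac12\mathbb E\|x_m^j-x_m^k\|^2\le\eta\sum_{i=k+1}^j\mathbb E\big[\Phi_m(x_m^k)-\Phi_m(x_m^i)\big]+\tau\eta\sigma^2 .$$
Since $F_m-F$ is $\zeta$-Lipschitz, the bracket is at most $\Phi(x_m^k)-\Phi^\star+\zeta\|x_m^i-x_m^k\|$. Averaging over $m$ and using Cauchy–Schwarz gives $\frac12d_k^2\le\tau(e_k+\zeta d_k+\eta\sigma^2)$. As $\tau\zeta d_k\le\frac14d_k^2+\tau^2\zeta^2$, we obtain
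$$d_k^2\le4\tau\big(e_k+\tau\zeta^2+\eta\sigma^2\big). \tag{3}$$

### 4.4 Details of Step 3: Finishing the Proof of Theorem 2

The functions $F-F_m$ are $\zeta$-Lipschitz, and they average to zero at the common point $\hat x^K$. Therefore
$$e_k-\tilde e_k\le\zeta\operatorname{avg}_m\mathbb E\|x_m^k-\hat x^K\|\le\zeta(d_k+J)\le\frac{d_k^2}{8\tau}+\frac{J^2}{2\tau}+\frac52\tau\zeta^2 .$$
Substituting (3) gives
$$\tfrac12e_k\le\tilde e_k+\frac{J^2}{2\tau}+3\tau\zeta^2+\tfrac12\eta\sigma^2 .$$
Average over $k$, apply (2), and telescope over $r$. We get $E_{\rm cl}\le2B^2/(\tau R)+3\eta\sigma^2+6\tau\zeta^2$. This implies Theorem 2, since $\eta\sigma^2=\tau\sigma^2/K$. ∎

### 4.5 Proof of Theorem 3

The first half follows the perturbed iterate analysis of [1, Section 4.4]. Convexity and smoothness of $F_m$ at $x_m^k$ give
$$F(\hat x^{k+1})-F(x^\star)\le\big\langle\operatorname{avg}_m\nabla F_m(x_m^k),\hat x^{k+1}-x^\star\big\rangle+L\|\hat x^{k+1}-\hat x^k\|^2+L\operatorname{avg}_m\|\hat x^k-x_m^k\|^2 .$$
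Multiply by $\eta$ and apply Lemma 1(a) to the averaged dual state. The second term is absorbed because $\eta L\le\frac12$. By Lemma 1(c), the $M$ independent noise terms contribute at most $\eta^2\sigma^2/M$. Telescoping yields
$$E_{\rm sv}\le\frac{B^2}{\tau R}+\frac{\eta\sigma^2}M+L\max_{m,r,k}\mathbb E\big\|\hat x^{(r,k)}-x_m^{(r,k)}\big\|^2. \tag{4}$$

Now condition on the start of a round. Let $(x_\circ^k,y_\circ^k)$ be the trajectory from that state with exact gradients of $F$, and put $\delta_k^2=\max_m\mathbb E\|x_m^k-x_\circ^k\|^2$. The difference $y_m^k-y_\circ^k$ is a martingale plus a term of dual norm at most
$$\eta\sum_{j<k}\big(\zeta+L\|x_m^j-x_\circ^j\|\big).$$
By Lemma 1(c) and the Lipschitz property of $P^k$,
$$\delta_k\le\sqrt K\eta\sigma+\tau\zeta+\eta L\sum_{j<k}\delta_j\le\sqrt2\,\tau\nu\,(1+\eta L)^k,$$
where the last inequality follows by induction. The middle expression also bounds $(\mathbb E\|\hat x^k-x_\circ^k\|^2)^{1/2}$, by the same argument for the averaged dual state. Thus the maximum in (4) is at most $8e^{2L\tau}\tau^2\nu^2$. ∎

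## 5 Proof of Theorem 5

Throughout this section $h=\frac12\|\cdot\|_2^2$ and $\psi=\chi_{\mathcal C}$, so $P_A$ is the projection onto $\mathcal C$. The main step is the following proposition.

**Proposition 9.** *Let $M$ be even, and let $n\ge1$ and $1\le\rho\le R$ be integers. Suppose $\eta\le2/L$ and $L\tau\ge2^{19}n$. There is an instance of Assumption 1 with $\sigma=0$ and $\zeta=2^{-n}LB$ such that*
$$\Phi\big(\hat x^{(\rho-1,k)}\big)-\Phi^\star\gtrsim\frac{LB^2}{\rho n}\qquad\text{for all }K/4\le k\le K .$$
*If $\rho=1$, the same bound holds for $\frac1K\sum_{k=1}^K\hat x^{(0,k)}$.*

### 5.1 Proof Overview

A coordinate held at a constraint accumulates gradient in its dual variable without moving. Through the loss $(p_i/4-p_{i+1})_+^2$, a displacement of $p_i$ stores a larger displacement in the dual variable of a blocked coordinate $p_{i+1}$. We unblock $p_0,\dots,p_n$ one after another, and the displacement doubles each time. Heterogeneity starts this cascade on half of the clients. At its end, the average of the two dual states projects to a poor point.

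### 5.2 The Hard Instance

Set
$$\lambda=\frac{\eta L}4,\qquad q=\Big\lfloor\frac K{28n}\Big\rfloor,\qquad T_0=\rho nq,\qquad \alpha^2=448\rho n,\qquad b=\frac B{30\sqrt{\rho n}},\qquad \kappa=\frac b{512}.$$
For $0\le i\le n$, set
$$c_i=2^{i-n-1},\qquad b_i=2c_ib,\qquad t_i=(\rho-1)K+(2n+3i)q .$$
The hypotheses give $K\ge2^{18}n$, and hence $q\ge K/(56n)$. It follows that
$$\lambda\le\tfrac12,\qquad\lambda q\ge1792,\qquad2T_0\le t_i\le56\rho nq,\qquad t_n+2q\le(\rho-1)K+K/4. \tag{5}$$

Define $Q(0)=0$ and
$$Q(t+1)=Q(t)+\lambda\Big(b-\frac{2bt}{T_0}-\frac{Q(t)}{\alpha^2}\Big)_+,$$
and let $Q=Q(T_0)$. The increments are nonnegative and nonincreasing, so $Q(t)\ge Qt/T_0$ for $t\le T_0$. If $Q<\alpha^2b/4$, every increment with $t\le T_0/8$ is at least $\lambda b/2$. Hence
$$Q\ge\min\{\alpha^2b/4,\ \lambda bT_0/16\}\ge112\rho nb .$$
Put $\gamma_i=c_iQ/t_i$. By (5),
$$\gamma_iq\ge b_i. \tag{6}$$

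The variables are $u$, $s_0,\dots,s_n$, $p_0,\dots,p_{n+1}$ and $w$. All are initialized at zero. The feasible set is
$$\mathcal C=\big\{u\le2\alpha b,\quad p_{n+1}\le\kappa,\quad p_i\le s_i\ \text{ and }\ 0\le s_i\le b_i\ \text{ for }0\le i\le n\big\}.$$
The loss is
$$F=\frac L8\bigg[\Big(b+\sum_{i=0}^nc_is_i-\frac u\alpha\Big)_+^2+\sum_{i=0}^n\Big(\frac{p_i}4-p_{i+1}\Big)_+^2+(p_{n+1}-w)_+^2\bigg]-\frac1\eta\bigg[\frac{2\alpha b}{T_0}u+\sum_{i=0}^n\gamma_is_i\bigg].$$
Half of the clients, called *active*, have loss $F-(b_0/\tau)p_0$. The others, called *idle*, have loss $F+(b_0/\tau)p_0$.

We check Assumption 1.

- **Smoothness.** The linear form in the first square has norm at most $1$. The other forms use different variables and make up a bidiagonal matrix of norm at most $2$. Thus $F$ is convex and $L$-smooth.
- **Heterogeneity.** We have $b_0/\tau=2^{-n}b/\tau\le2^{-n}LB$.
- **Optimum.** Let $x^\star$ have $u=2\alpha b$, $s_i=b_i$ and all other coordinates zero. Since $\sum_ic_ib_i\le b$, it makes every square vanish. It also minimizes the linear part over $\mathcal C$. Finally, $\frac12\|x^\star\|_2^2\le900\rho nb^2=B^2$.

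In particular, on $\mathcal C$,
$$\Phi-\Phi^\star\ge\tfrac L8(p_{n+1}-w)_+^2. \tag{7}$$

Write $y[v]$ for the dual coordinate of a variable $v$. In block $(s_i,p_i)$, the projection minimizes $(s_i-y[s_i])^2+(y[p_i]-s_i)_+^2$ over $s_i\in[0,b_i]$, and sets $p_i=\min\{y[p_i],s_i\}$. Consequently
$$y[s_i]+(y[p_i])_+\le0\ \Longrightarrow\ s_i=0,\qquad\qquad y[s_i]\ge b_i\ \Longrightarrow\ s_i=b_i. \tag{8}$$

### 5.3 Proof of Proposition 9

We index time by $t=rK+k$.

**Step 1: the quiet phase.** We claim that for $t\le t_0-q$, every client has all $s_i=0$, $p_0\le0$, and $p_1=\dots=p_{n+1}=w=0$.

Suppose this holds before time $t$. Then only the first square has contributed gradients. Thus $y[p_0]=\pm b_0k/K$, since this coordinate averages to zero at each synchronization. The dual coordinates of $p_1,\dots,p_{n+1},w$ vanish.

If $t\le T_0$, the updates reproduce the recursion for $Q(t)$:
$$y[u]=\frac{2\alpha bt}{T_0}+\frac{Q(t)}\alpha,\qquad y[s_i]=\gamma_it-c_iQ(t)\le-\gamma_it .$$
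The inequality uses $Q(t)\ge Qt/T_0$ and $t_i\ge2T_0$.

The coordinate $y[u]$ never decreases, so $u=2\alpha b$ from time $T_0$ on. The first square then vanishes whatever the $s_i$ are. Hence, on every client,
$$y[s_i]=\gamma_i(t-t_i)\qquad\text{for all }t\ge T_0. \tag{9}$$

For $t\le t_0-q$, both cases and (6) give $y[s_i]\le-\min\{\gamma_it,b_i\}$. Also by (6), $y[p_0]\le b_0k/K\le\min\{\gamma_0t,b_0\}$. Now (8) proves the claim at time $t$.

Since $t_0-q\ge\max\{T_0,(\rho-1)K\}$, the quiet phase covers the first $\rho-1$ rounds and establishes (9). The remaining steps concern the $\rho$-th round.

**Step 2: idle clients.** An idle client has $y[p_0]\le0$, and so $p_0\le0$. By induction, none of the squares involving $p$ or $w$ becomes positive. Its coordinates $y[p_{n+1}]$ and $y[w]$ stay zero.

**Step 3: active clients.** On an active client, let $I_0=b_0k/K$. For $0\le i\le n$, let $I_{i+1}$ be the sum of $\lambda(p_i/4-p_{i+1})_+$ over all earlier steps. These quantities are nonnegative and nondecreasing within the round, and
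$$y[p_i]=I_i-\tfrac14I_{i+1}\quad(0\le i\le n),\qquad y[p_{n+1}]=I_{n+1}-w .$$
Moreover $0\le w\le\kappa$, because $w$ increases by $\lambda(p_{n+1}-w)_+$ per step, with $\lambda\le1$ and $p_{n+1}\le\kappa$.

Put $\theta_i=b_i/32$. From time $t_0$ on we have $k\ge2nq\ge K/28$, so $I_0\ge\theta_0$. We show for $0\le i\le n$ that
$$I_i\ge\theta_i\text{ at time }t_i+q\quad\Longrightarrow\quad I_{i+1}\ge2\theta_i\text{ at time }t_i+2q. \tag{10}$$
Suppose not. Then $I_{i+1}<2\theta_i$ throughout $[t_i+q,t_i+2q]$, and two facts hold on this interval.

- We have $p_i\ge\theta_i/2$. Indeed $y[p_i]\ge\theta_i/2$, while (6), (8) and (9) give $s_i=b_i$.
- We have $p_{i+1}\le\theta_i/16$. For $i=n$, this is the constraint $p_{n+1}\le\kappa$. For $i<n$, we have $t\le t_{i+1}-q$, so $y[s_{i+1}]\le-b_{i+1}$. Since $y[p_{i+1}]\le I_{i+1}\le b_{i+1}$, (8) gives $p_{i+1}\le0$.

Thus $I_{i+1}$ grows by at least $\lambda\theta_i/16$ in each of $q$ steps. By (5), the total exceeds $2\theta_i$, a contradiction.

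Since $\theta_{i+1}=2\theta_i$, we can iterate (10). Using (5), we obtain $I_{n+1}\ge2\theta_n=32\kappa$ for all $k\ge K/4$.

**Step 4: averaging.** For $k\ge K/4$, the averaged dual state has $\bar y[p_{n+1}]\ge31\kappa/2$ and $\bar y[w]\le\kappa/2$. The server model therefore has $p_{n+1}-w\ge\kappa/2$. By (7), its error is at least
$$\frac{L\kappa^2}{32}\gtrsim\frac{LB^2}{\rho n}.$$
For $k<K/4$ we still have $\bar y[p_{n+1}]\ge-\kappa/2$, so the server model has $p_{n+1}-w\ge-\kappa$. The average of this difference over the round is thus at least $\kappa/8$. Applying (7) proves the last claim. ∎

### 5.4 Finishing the Proof of Theorem 5

**Upper bounds.** For $E_{\rm cl}$, apply Theorem 2 with $\tau=\min\{K/L,\ B/(\zeta\sqrt R)\}$. For $E_{\rm sv}$, apply Theorem 3 with
$$L\tau=\theta:=\tfrac14\min\{K,\ \log(eLB/\zeta)\}.$$
The ratio $\zeta/(LB)$ is at most $1/R$ and at most $e^{1-4\theta}$. Hence
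$$E_{\rm sv}\le\frac{LB^2}R\Big(\frac1\theta+8e\,\theta^2e^{-2\theta}\Big)\lesssim\frac{LB^2}{\theta R}.$$

**Elementary lower bounds.** If $\eta>2/L$, take $F_m=\frac L2x^2$ on $\mathbb R$, started at $B$. Every iterate has error at least $LB^2/2$, which suffices. So assume $\eta\le2/L$.

Take $F_m=Bx/(2\tau R)$ on $[0,\infty)$, started at $B$. Every iterate is at least $B/2$. Its error is therefore at least
$$\frac{B^2}{4\tau R}\ge\frac{LB^2}{8KR}. \tag{11}$$

**Client models.** If $\tau\le B/(\zeta\sqrt R)$, then (11) is at least $\zeta B/(4\sqrt R)$. Otherwise $\tau\ge1/L$, and we take $F_m=x^2/(2\tau)\pm\zeta x$ on $\mathbb R$, with balanced signs, started at $0$. Every round starts at $0$, and
$$\big|x_m^{(r,k)}\big|=\tau\zeta\big(1-(1-1/K)^k\big)\ge\tau\zeta/3\qquad\text{for }k\ge K/2 .$$
Thus $E_{\rm cl}\ge\tau\zeta^2/36\ge\zeta B/(36\sqrt R)$.

**Server model.** Let $n=\lceil\log_2(2LB/\zeta)\rceil$. If $L\tau<2^{19}n$, then (11) is $\gtrsim LB^2/(nR)$. Otherwise apply Proposition 9. The choice $\rho=1$ gives $E_{\rm sv}\gtrsim LB^2/(nR)$, and $\rho=R$ gives the same bound for the final model. ∎

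## 6 Proof of Theorem 6

Let $\tau=\eta_{\rm c}K$. We give two instances, with errors $\gtrsim B^2/(\eta_{\rm s}\tau R)$ and $\gtrsim\eta_{\rm s}\tau\nu^2$. The larger of the two is $\gtrsim\nu B/\sqrt R$, as required.

**First instance.** Take the deterministic loss $Bx/(2\eta_{\rm s}\tau R)$, started at $B$. The server moves by at most $B/(2R)$ per round, so its error is at least $B^2/(4\eta_{\rm s}\tau R)$.

**Second instance.** Start at $x^\star=0$, and let $\omega=\max\{\zeta,\sigma/\sqrt K\}$, which we may assume is positive. The loss is $F(x)=cx$, realized in one of two ways.

- If $\omega=\zeta$, let $c=\zeta/2$. The two halves of the clients have exact gradients $c\pm\zeta$.
- Otherwise let $c=4\omega$. Every client has stochastic gradients $c+\sigma G$, with $G\sim\mathcal N(0,1)$.

For a uniformly random client, let $W_k$ be $\eta_{\rm c}$ times the sum of its first $k$ gradients, and let $Z=\max_{0\le k\le K}W_k$. Projected SGD started at $x$ ends at $x-W_K+(Z-x)_+$. Its mean displacement is therefore
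$$\Delta(x)=-\tau c+\mathbb E(Z-x)_+\ \ge\ \Delta(0)-x .$$
There are absolute constants $c_1,C_1>0$ such that
$$c_1\tau\omega\le\Delta(0)\le\frac{\tau c}2,\qquad\qquad\Delta(x)\le-\frac{\tau c}2\quad\text{for }x\ge C_1\tau\omega. \tag{12}$$
In the first case, $\Delta(0)=\tau\zeta/4$. In the second, $\Delta(0)=\mathbb E\max_k(W_k-W_K)$. This is at least $\tau\omega\,\mathbb E(G-4)_+$, and at most $2\tau\omega$ by Doob's inequality for the reversed walk. The last claim in (12) follows from $(Z-x)_+\le Z^2/(4x)$ and $\mathbb EZ^2\lesssim\tau^2\omega^2$.

The function $\Delta$ is Lipschitz, and the displacements have uniformly bounded variance. By induction, as $M\to\infty$, the first $R$ server iterates converge in $L^1$ to the sequence
$$x_0=0,\qquad x_{r+1}=\big(x_r+\eta_{\rm s}\Delta(x_r)\big)_+ .$$
If $\eta_{\rm s}\ge C_1/c_1$, then by (12) this sequence alternates between $0$ and $\eta_{\rm s}\Delta(0)$. Otherwise, summing $x_{r+1}+\eta_{\rm s}x_r\ge\eta_{\rm s}\Delta(0)$ gives
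$$\frac1R\sum_{r=1}^Rx_r\ge\frac{\eta_{\rm s}\Delta(0)}{1+C_1/c_1}.$$
In both cases the average is $\gtrsim\eta_{\rm s}\tau\omega$. Multiplying by $c$ gives error $\gtrsim\eta_{\rm s}\tau\nu^2$ for all large $M$. ∎

## 7 Proof of Theorem 7

With momentum, the movement bound (3) is no longer available. Averaging over the local trajectory replaces it, since Lemma 1(b) then pays for the disagreement at every local step. Define
$$\Psi(A,x,y)=A\big(\Phi(x)-\Phi(x^\star)\big)+\tilde D_A(x^\star,y),$$
and define $\Psi_m$ in the same way with $\Phi_m$. Let $\Psi^{(r)}$ be the value of $\Psi$ at the server state after $r$ rounds.

**Step 1: the weights.** In one round, the server's weight $A$ grows by $\sum_j\frac{K-j+1}Ka_j$. Since
$$\sum_{j=1}^K\frac{K-j+1}K=\frac{K+1}2,\qquad\sum_{j=1}^K\frac{K-j+1}K\,j=\frac{(K+1)(K+2)}6,$$
this is at least $\frac13\sum_ja_j$. Hence $A_k\ge\eta(rK+k)^2/6\ge La_k^2$, and the final weight is at least $\eta K^2R^2/6$.

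**Step 2: local progress.** Let $v$ be the point at which client $m$ queries its $k$-th gradient. Then $x_m^k-v=\frac{a_k}{A_k}(z_m^k-z_m^{k-1})$. Convexity and smoothness give
$$A_kF_m(x_m^k)\le A_{k-1}F_m(x_m^{k-1})+a_k\big[F_m(x^\star)+\langle\nabla F_m(v),z_m^k-x^\star\rangle\big]+\frac{La_k^2}{2A_k}\|z_m^k-z_m^{k-1}\|^2 .$$
Add $A_k\psi(x_m^k)\le A_{k-1}\psi(x_m^{k-1})+a_k\psi(z_m^k)$, and use Lemma 1(a) and (c) as in Lemma 8. By Step 1 the quadratic term is absorbed, so $\mathbb E\Psi_m$ increases by at most $a_k^2\sigma^2$. The cohort is independent of the server state. Hence, for every $k$,
$$\mathbb E\operatorname{avg}_m\Psi_m(A_k,x_m^k,y_m^k)\le\mathbb E\Psi^{(r)}+\sigma^2\sum_{j=1}^Ka_j^2. \tag{13}$$

**Step 3: averaging.** Let $\hat z=P_A(y)$ at the new server state, and let $J^2=\mathbb E\operatorname{avg}_{m,k}\|z_m^k-\hat z\|^2$. Jensen's inequality for $\Phi$ with weights $A_k$, together with Lemma 1(b), gives
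$$\mathbb E\Psi^{(r+1)}\le\mathbb E\operatorname{avg}_{m,k}\Psi(A_k,x_m^k,y_m^k)-\tfrac12J^2. \tag{14}$$

**Step 4: absorption.** Under full participation, let $m,m'$ be independent uniform clients. Under sampling, let them be the first two draws of the cohort, which run independently. In either case,
$$\mathbb E(F-F_m)(x_{m'}^k)=0,\qquad\mathbb E(F-F_m)(x^\star)=0 .$$
Also $A_k(x_m^k-x_{m'}^k)=\sum_{j\le k}a_j(z_m^j-z_{m'}^j)$. Therefore
$$\mathbb E(\Psi-\Psi_m)(A_k,x_m^k,y_m^k)\le\zeta A_k\mathbb E\|x_m^k-x_{m'}^k\|\le2\zeta\sum_{j=1}^Ka_j\mathbb E\|z_m^j-\hat z\|\le\tfrac12J^2+2K\zeta^2\sum_{j=1}^Ka_j^2 .$$
Combining this with (13) and (14), the terms in $J^2$ cancel:
$$\mathbb E\Psi^{(r+1)}\le\mathbb E\Psi^{(r)}+2K\nu^2\sum_{j=1}^Ka_j^2 .$$
We have $\Psi^{(0)}\le B^2$, and the squared weights of all rounds sum to at most $\eta^2K^3R^3$. Telescoping and dividing by the final weight gives
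$$\mathbb E\,\Phi(x)-\Phi^\star\le\frac{6B^2}{\eta K^2R^2}+12\eta K^2R\,\nu^2 .$$
The stated choice of $\eta$ completes the proof. ∎
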